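# The minimax rate of Tukey depth trimmed means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for depth based trimmed means assume that the depth is regular near the trimming level. We determine what can be achieved without this assumption, for Tukey's depth and iid data in $\mathbb R^d$, $d\ge2$. Over $\beta$-Hölder densities on the unit ball, with a large enough bound on the norm, the minimax risk is of order $n^{-(\beta+1)/(2\beta+d+1)}$. This holds for every fixed trimming level in $(0,1/2)$ and for every fixed trimmed proportion in $(0,1)$. For bounded densities ($\beta=0$) the rate is $n^{-1/(d+1)}$. If the densities are also bounded below by a small $\rho$, the order is the smaller of the first rate and $\rho^{-(d-1)/(2\beta+d-1)}n^{-1/2}$. The sample trimmed mean attains these rates without tuning.

The upper bound rests on a sharp inequality for the probability between two depth contours. For each level below $1/(d+1)$, we also give a fixed density at which the sample trimmed mean converges at the slow rate to an explicit non-Gaussian law, and a $C^\infty$ density at which its exact rate is $n^{-1/2}(\log n)^{d-1}$.

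## 1 Introduction

On the real line, a trimmed mean can be estimated at rate $n^{-1/2}$ under very weak conditions. A gap in the support at a trimming quantile makes the limit non-Gaussian, but it does not change the rate, see Stigler (1973).

In $\mathbb R^d$, the observations to be discarded can be selected by the halfspace depth of Tukey (1975), see Donoho and Gasko (1992). The asymptotics of the resulting regions and means were studied under regularity conditions by Nolan (1992), Kim (2000) and Massé (2004, 2009). For projection depth, see Zuo (2006). Brunel (2019) proved that the empirical Tukey regions concentrate at rate $n^{-1/2}$. He assumes that the population region contains a ball and that the distribution function of every projection grows at least linearly near the relevant quantile.

Cholaquidis, Fraiman, Moreno and Perera (2025) treat a general depth and a plug-in estimator built from a density estimate. They give a consistency theorem, without a rate, and a limit theorem. The latter requires, among other things, that the depth decrease strictly across the trimming level and be smooth and non-degenerate there. These are their hypotheses (H2) and (H3). Such conditions on the contours are hard to check. It is natural to ask whether smoothness of the density could replace them, or whether a better estimator would make them unnecessary.

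We show that, for Tukey's depth, neither change gives the rate $n^{-1/2}$. We find the exact minimax rate over Hölder classes, which is slower than $n^{-1/2}$ and deteriorates with the dimension. We then show that the sample trimmed mean has this slow rate at a single fixed density, and we compute its limit law.

### 1.1 The multivariate trimmed mean and its risk

For a probability measure $Q$ with bounded support, let
$$D(x,Q)=\inf\{Q(H):H\ni x\text{ a closed halfspace}\},\qquad K_s(Q)=\{x:D(x,Q)\ge s\}.$$
The sets $K_s(Q)$ are closed, convex and nested. The functional of Cholaquidis et al. (2025) is
$$\Pi_a(Q)=\int_{K_a(Q)}x\,dQ(x),\qquad 0<a<1/2 .$$
We also consider the affine equivariant version that trims a proportion $\alpha\in(0,1)$:
$$M_\alpha(Q)=\frac{1}{Q(K_{a_\alpha}(Q))}\int_{K_{a_\alpha}(Q)}x\,dQ(x),\qquad a_\alpha=a_\alpha(Q)=\max\{s:Q(K_s(Q))\ge1-\alpha\}.$$
The letter $\Theta$ stands for either $\Pi_a$ or $M_\alpha$, with $a$ or $\alpha$ fixed.

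Let $\mathcal F(\beta,L,\rho)$ be the class of densities on the unit ball with $\beta$-Hölder norm at most $L$ and lower bound $\rho\ge0$, as defined in Section 2. Theorems 7 and 9 show that, for $L$ large enough, and uniformly in $n\ge1$ and in all small enough $\rho\ge0$,
$$\inf_{\hat\Theta_n}\ \sup_{f\in\mathcal F(\beta,L,\rho)}\mathbb E\|\hat\Theta_n-\Theta(P)\|\ \asymp\ \min\Big\{n^{-\frac{\beta+1}{2\beta+d+1}},\ \rho^{-\frac{d-1}{2\beta+d-1}}\,n^{-1/2}\Big\}.\tag{1}$$
Here $P$ is the law with density $f$, and the infimum is over all estimators based on $n$ iid observations. In the plane, with $\rho=0$, the rate is $n^{-1/3}$ for bounded densities and $n^{-2/5}$ for Lipschitz ones.

**Remark 1.** The quantity behind (1) is the probability $P(s\le D<s+\varepsilon)$ of a band between two contours. A bound on it plays the role of the margin condition of Mammen and Tsybakov (1999). Here such a bound is proved rather than assumed.

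The closest results we know concern the outermost band, $s=0$, called the wet part. Its probability is $O(\varepsilon^{2/(d+1)})$ for uniform laws on convex bodies, see Bárány and Larman (1988). For bounded densities on a ball, the same order follows from Brunel (2017) and Bárány et al. (2020). For log-concave laws, see Pafis (2026). Corollary 4 covers inner bands and gives the sharp exponent for every smoothness, although the density may vanish and the contours may have corners.

### 1.2 Road map

Section 2 lists the hypotheses. Section 3 proves the geometric inequality, and Section 4 deduces the upper bound in (1). The lower bound is proved in Section 5. Section 6 gives the limit distribution at a fixed density.

## 2 Main hypotheses

Let $d\ge2$, $m=d-1$, $\beta\ge0$, $L>0$ and $\rho\in[0,1]$, and let $B$ be the open unit ball. Put $k=\lceil\beta\rceil-1$ if $\beta>0$, and $k=0$ if $\beta=0$. The class $\mathcal F(\beta,L,\rho)$ consists of the probability densities $f$ satisfying the following conditions.

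- **(A1)** $f\le L$, and $f=0$ outside $B$.
- **(A2)** If $\beta>0$, then $f$ is of class $C^k$ on $B$ and its partial derivatives up to order $k$ are bounded by $L$. Those of order $k$ are $(\beta-k)$-Hölder on $B$ with constant $L$. If $\beta=0$, nothing is required.
- **(A3)** $f\ge\rho$ on $B$.

The sample $X_1,\dots,X_n$ is iid with density $f$, and $P_n$ is its empirical measure. We write $D=D(\cdot,P)$ and $K_s=K_s(P)$. The upper bound is proved for $\Theta(\hat P_n)$ under the following condition.

- **(A4)** $\hat P_n$ is the convolution of $P_n$ with the law of $hY$, where $Y$ takes values in $B$ and $0\le h\le n^{-1/2}$ is deterministic.

Finally, put
$$\gamma=\frac{2(\beta+1)}{2\beta+d+1},\qquad\kappa=\frac{d-1}{2\beta+d-1},\qquad\omega_\rho(\varepsilon)=\min\{\varepsilon^\gamma,\rho^{-\kappa}\varepsilon\},$$
with $\omega_0(\varepsilon)=\varepsilon^\gamma$. The right side of (1) is $\omega_\rho(n^{-1/2})$. The function $\omega_\rho$ is increasing and concave, and $\omega_\rho(\varepsilon)\ge\varepsilon$ on $[0,1]$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$, $\rho$ or $\varepsilon$.

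**Remark 2.** Hypothesis (A3) is void when $\rho=0$, and nothing is assumed about $D$. In (A4), the choice $h=0$ gives the sample trimmed mean. If $h>0$ and $Y$ has a continuous density, then $\Pi_a(\hat P_n)$ is the kernel estimator of Cholaquidis et al. (2025), with a small bandwidth.

## 3 On the probability between two level sets of $D$

The set $K_s\setminus K_{s+\varepsilon}$ is covered by infinitely many slabs, each of probability $\varepsilon$. The next theorem shows that, at scale $r$, about $r^{-m/2}$ of them control its mass, up to an error of polynomial approximation.

**Theorem 3.** *Let $\mu$ be a finite measure on $\mathbb R^d$ with density $f$. Let $A\subset[-1,1]^d$ be a Borel set and let $0<r\le1$. Assume that on every closed segment of length $2r$ that is parallel to a coordinate axis and meets $A$, the function $f$ differs by at most $\eta$ from a polynomial of degree at most $k$. Let*
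$$S_i=\{x:t_i<\langle x,u_i\rangle\le t_i+w_i\},\qquad i\in I,$$
*be any family of slabs with $\|u_i\|=1$, $0\le w_i\le w$ and $\mu(S_i)\le\varepsilon$. Put*
$$K=\bigcap_i\{x:\langle x,u_i\rangle\le t_i\},\qquad K'=\bigcap_i\{x:\langle x,u_i\rangle\le t_i+w_i\}.$$
*Then, with $C$ depending only on $d$ and $k$,*
$$\mu\big(A\cap(K'\setminus K)\big)\le C\big(\varepsilon r^{-m/2}+\eta\min\{r,w\}\big).$$

*Proof.* **Step 1: reduction to graphs.** For $J\subset I$, define $K_J$ and $K'_J$ using only the indices in $J$. Then $K'\setminus K_J\subset K'_J\setminus K_J$. The complement of $K$ is a union of open halfspaces, hence of countably many of them. By monotone convergence we may assume that $I$ is finite.

Split $I$ into $2d$ groups, according to the position and sign of a coordinate of $u_i$ of largest absolute value. It suffices to treat one group, say the one in which this coordinate is the last and is positive. Writing $x=(z,t)\in\mathbb R^m\times\mathbb R$, we have
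$$S_i=\{(z,t):\ell_i(z)<t\le\ell_i(z)+w_i'\},$$
where $\ell_i$ is affine, $\nabla\ell_i\in[-1,1]^m$ and $w_i'\le\sqrt d\,w$. Let $\psi=\min_i\ell_i$, and let $i(z)$ be the first index attaining the minimum at $z$. Then
$$K'\setminus K=\{(z,t):\psi(z)<t\le\ell_i(z)+w_i'\ \text{ for all }i\}.\tag{2}$$

**Step 2: cells.** We group points by position and slope, as in Dudley (1974) and Bronshtein (1976). The map $\Phi(z)=z-\nabla\ell_{i(z)}$ sends $[-1,1]^m$ into $[-2,2]^m$. Partition the latter cube into $N\le Cr^{-m/2}$ Borel sets of diameter at most $\sqrt r$. Their nonempty preimages will be called cells.

Fix a cell $E$ and put $I_E=\{i(z):z\in E\}$. Let $z,z'\in E$, $j=i(z)$ and $i=i(z')$. The affine function $\ell_i-\ell_j$ is nonpositive at $z'$, so
$$\ell_i(z)-\psi(z)\le\langle\nabla\ell_i-\nabla\ell_j,\,z-z'\rangle\le\tfrac14\|\Phi(z)-\Phi(z')\|^2\le r .$$
Thus $\psi\le\ell_i\le\psi+r$ on $E$ for every $i\in I_E$.

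By (2), the points of $K'\setminus K$ with $z\in E$ and $t>\psi(z)+r$ lie in $S_i$ for any $i\in I_E$. Their mass is therefore at most $\varepsilon$. The other points of $K'\setminus K$ over $E$ satisfy $t\in J_{i(z)}(z)$, where
$$J_i(z)=\big(\ell_i(z),\ \ell_i(z)+\min\{w_i',r\}\big].$$
For $z\in E$ and $i\in I_E$, this interval lies in $[\psi(z),\psi(z)+2r]$ and has length at most $\delta=\min\{r,\sqrt d\,w\}$.

**Step 3: a bounded number of slabs for each cell.** To each $i\in I_E$ associate the vector of functions
$$v_i=\Big(z\mapsto\int_{J_i(z)}t^j\,dt\Big)_{j=0,\dots,k}.$$
Each entry is a polynomial in $z$ of degree at most $k$. Hence the $v_i$ lie in a vector space of dimension $R=(k+1)\binom{k+m}{m}$.

Among the bases of their span that consist of vectors $v_i$, choose one, $(v_l)_{l\in\Lambda}$, with largest absolute determinant. This is the device of Auerbach's lemma, also known as a barycentric spanner, see Awerbuch and Kleinberg (2008). By Cramer's rule, $v_i=\sum_{l\in\Lambda}c_{il}v_l$ with $|c_{il}|\le1$. Consequently, for every $i\in I_E$, every $z$ and every polynomial $p$ of degree at most $k$,
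$$\int_{J_i(z)}p(t)\,dt=\sum_{l\in\Lambda}c_{il}\int_{J_l(z)}p(t)\,dt.\tag{3}$$
The set $\Lambda$ has at most $R$ elements and depends neither on $z$ nor on $p$.

**Step 4: integration.** Fix $z\in E$. If the segment $\{z\}\times[\psi(z),\psi(z)+2r]$ meets $A$, apply (3) to the polynomial that approximates $f$ on it. Since $f\ge0$, we get
$$\int_{J_{i(z)}(z)}(f\mathbf 1_A)(z,t)\,dt\le\sum_{l\in\Lambda}\int_{J_l(z)}f(z,t)\,dt+(R+1)\eta\delta .$$
If the segment misses $A$, the left side is zero and the inequality still holds. Since $\{z\}\times J_l(z)\subset S_l$, the integral of the right side over $E$ is at most $R\varepsilon+(R+1)\eta\delta\,\mathrm{vol}_m(E)$. Adding the mass $\varepsilon$ from Step 2 and summing over the cells gives the bound $(R+1)(N\varepsilon+2^m\eta\delta)$. ∎

**Corollary 4.**

*(a) Assume (A1), and assume that (A2) holds with $\mathbb R^d$ in place of $B$. Then, for all $s\ge0$ and $\varepsilon>0$,*
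$$P(K_s\setminus K_{s+\varepsilon})\le C(d,\beta,L)\,\varepsilon^\gamma .$$
*In particular, (A1) alone gives the bound $C(d,L)\,\varepsilon^{2/(d+1)}$.*

*(b) Let $s_0>0$ and $f\in\mathcal F(\beta,L,\rho)$. Then, for all $s\ge s_0$ and $\varepsilon>0$,*
$$P(K_s\setminus K_{s+\varepsilon})\le C(d,\beta,L,s_0)\,\omega_\rho(\varepsilon).$$

*Proof.* Since $D\le1/2$, we may assume $s\le1/2$. We may also assume $\varepsilon\le1/4$. For a unit vector $u$, let
$$q_s(u)=\max\{t\in[-1,1]:\mathbb P(\langle X_1,u\rangle\ge t)\ge s\}.$$
A point $x\in B$ belongs to $K_s$ if and only if $\langle x,u\rangle\le q_s(u)$ for all $u$. The projections of $P$ have no atoms, so each slab $\{q_{s+\varepsilon}(u)<\langle x,u\rangle\le q_s(u)\}$ has probability $\varepsilon$. We apply Theorem 3 to these slabs.

For (a), take $A=B$ and $r=\varepsilon^{2/(2\beta+d+1)}$. Taylor's formula allows $\eta=Cr^\beta$; when $\beta=0$ we use the zero polynomial. Both $\varepsilon r^{-m/2}$ and $r^{\beta+1}$ equal $\varepsilon^\gamma$.

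For (b), choose $\tau=\tau(d,L,s_0)\in(0,1)$ such that every cap of $B$ of height $\tau$ has probability less than $\min\{s_0,1/4\}$. Then $q_s(u)$ and $q_{s+\varepsilon}(u)$ lie in $[-1+\tau,1-\tau]$. On this interval the density of $\langle X_1,u\rangle$ is at least $c\rho$, so the slabs have width at most $C\varepsilon/\rho$.

Take $A=K_s$, which lies in the closed ball of radius $1-\tau$. For $r\le\tau/4$ the segments in Theorem 3 stay in $B$, and therefore
$$P(K_s\setminus K_{s+\varepsilon})\le C\big(\varepsilon r^{-m/2}+r^\beta\min\{r,\varepsilon/\rho\}\big).$$
The choice $r=(\tau/4)\varepsilon^{2/(2\beta+d+1)}$ gives $C\varepsilon^\gamma$. If $\rho>0$, the choice $r=(\tau/4)\rho^{2/(2\beta+d-1)}$ gives $C\rho^{-\kappa}\varepsilon$. ∎

**Remark 5.** Part (a) also applies to random polytopes. A point $x$ lies outside the convex hull of the sample with probability at most $2\exp\{-nD(x)\log2/(4d)\}$. This is Lemma 3.4 of Pafis (2026), derived from Hayakawa, Lyons and Oberhauser (2023). Integrating in $x$ shows that, under the hypotheses of (a), the expected probability outside the hull is $O(n^{-\gamma})$. For $\beta=0$ this is the rate of Brunel (2017), and for $\beta>0$ it is faster.

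## 4 Rate of consistency

Define
$$\Delta=\sup_H|\hat P_n(H)-P(H)|,\qquad\Gamma=\sup_s|\hat P_n(K_s)-P(K_s)|,\qquad\Xi_s=\Big\|\int_{K_s}x\,d(\hat P_n-P)\Big\|,$$
where $H$ ranges over closed halfspaces.

**Lemma 6.** *Under (A1) and (A4), the expectations of $\Delta$, $\Gamma$ and each $\Xi_s$ are at most $C(d,L)\,n^{-1/2}$.*

*Proof.* The three quantities are convex functions of $\hat P_n$, which is a mixture of translates of $P_n$. It suffices to treat the translate by a fixed $z$ with $\|z\|\le n^{-1/2}$.

If $F$ is convex, each line parallel to $z$ meets $F\triangle(F-z)$ in a set of length at most $2\|z\|$. Hence $P(F\triangle(F-z))\le C\|z\|$. Replacing $P$ by its translate thus changes each of the three quantities by at most $Cn^{-1/2}$.

For a class of sets of VC dimension $V$, one has $\mathbb E\sup|P_n-P|\le C\sqrt{V/n}$, see van der Vaart and Wellner (1996, Sections 2.6 and 2.14). Halfspaces have VC dimension $d+1$, and a nested family has VC dimension at most one. This bounds $\Delta$ and $\Gamma$. What remains of $\Xi_s$ is the norm of a centred average of iid vectors of norm at most $2$, whose expectation is at most $2n^{-1/2}$. ∎

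**Theorem 7.** *Assume (A4). There is a constant $C$, depending only on $d,\beta,L$ and on $a$ or $\alpha$, such that for all $n\ge1$ and $\rho\in[0,1]$,*
$$\sup_{f\in\mathcal F(\beta,L,\rho)}\mathbb E\|\Theta(\hat P_n)-\Theta(P)\|\le C\,\omega_\rho(n^{-1/2}).$$

*Proof.* We place the estimated region between two population regions, as in Kim (2000) and in the consistency proof of Cholaquidis et al. (2025). Since $|D(\cdot,\hat P_n)-D|\le\Delta$,
$$K_{s+\Delta}\subset K_s(\hat P_n)\subset K_{s-\Delta}\qquad\text{for all }s.\tag{4}$$
We will show that
$$\|\Theta(\hat P_n)-\Theta(P)\|\le C\big(\Xi_a+\Gamma+\omega_\rho(\Delta)\big),\tag{5}$$
where $a=a_\alpha(P)$ if $\Theta=M_\alpha$. The theorem then follows from Lemma 6 and the concavity of $\omega_\rho$. The measure $\hat P_n$ is concentrated on $2B$, so the left side of (5) never exceeds $3$. We may therefore assume that $\Delta$ and $\Gamma$ are smaller than fixed positive constants.

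For $\Theta=\Pi_a$, (4) gives
$$\|\Pi_a(\hat P_n)-\Pi_a(P)\|\le\Xi_a+4\Gamma+2P(K_{a-\Delta}\setminus K_{a+\Delta}).\tag{6}$$
When $\Delta\le a/2$, Corollary 4(b) yields (5).

Now let $\Theta=M_\alpha$. By Corollary 4(a), the function $s\mapsto P(K_s)$ is continuous, so $P(K_a)=1-\alpha$. The same corollary gives $s_0=s_0(d,L,\alpha)>0$ with $P(K_{3s_0})>1-\alpha/2$. Assume $\Delta\le s_0$ and $\Gamma\le\alpha/2$. Put $\hat a=a_\alpha(\hat P_n)$ and $\hat K=K_{\hat a}(\hat P_n)$. Using (4) at $s=\hat a$, and then as $s\downarrow\hat a$, we find
$$P(K_{\hat a-\Delta})\ge1-\alpha-\Gamma,\qquad P(K_{\hat a+\Delta})\le1-\alpha+\Gamma .$$
The second inequality forces $\hat a+\Delta>3s_0$, so $\hat a-\Delta\ge s_0$. By Corollary 4(b), the band $V=K_{\hat a-\Delta}\setminus K_{\hat a+\Delta}$ satisfies $P(V)\le C\omega_\rho(\Delta)$.

The sets $K_{\hat a}$ and $K_a$ are nested, so the two inequalities also give $P(K_{\hat a}\triangle K_a)\le\Gamma+P(V)$. Therefore
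$$\hat P_n(\hat K\triangle K_a)\le\hat P_n(V)+\hat P_n(K_{\hat a}\triangle K_a)\le2P(V)+5\Gamma .$$
The integrals in $M_\alpha(\hat P_n)$ and $M_\alpha(P)$ differ by at most $\Xi_a+2\hat P_n(\hat K\triangle K_a)$. The denominators differ by at most $\Gamma+\hat P_n(\hat K\triangle K_a)$, and both are at least $1-\alpha$. This proves (5). ∎

**Remark 8.** Inequality (6) holds for every $a$, and $\int P(K_{a-\Delta}\setminus K_{a+\Delta})\,da\le2\Delta$. So the risk averaged over all levels is $O(n^{-1/2})$. The slow rate comes from prescribing the level, and the least favourable densities below depend on it.

## 5 On the best possible rate for trimmed means

This section shows that no estimator improves on Theorem 7.

**Theorem 9.** *There are $L_0,\rho_0,c>0$, depending only on $d,\beta$ and on $a$ or $\alpha$, such that for all $L\ge L_0$, $\rho\in[0,\rho_0]$ and $n\ge1$,*
$$\inf_{\hat\Theta_n}\ \sup_{f\in\mathcal F(\beta,L,\rho)}\mathbb E\|\hat\Theta_n-\Theta(P)\|\ge c\,\omega_\rho(n^{-1/2}).$$
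*The supremum may be restricted to two densities, depending on $n$ and $\rho$, that are positive and $C^\infty$ on $B$.*

The idea is to make the contour run inside a spherical layer of thickness $r$. A tangent halfspace contains only a fraction of order $r^{m/2}$ of this layer. Moving a mass $\theta$ between two distant clusters can then move a much larger mass, of order $\theta r^{-m/2}$, across the contour.

We need two auxiliary results. The first ensures that the rest of the contour cannot cancel this effect. Let $e$ be the first coordinate vector, and let a bar denote reflection in the hyperplane $\{x_1=0\}$.

**Lemma 10.** *Assume (A1), and assume $f(x)\ge f(\bar x)$ whenever $x_1>0$. Then*
$$\langle\Pi_a(P),e\rangle\ge\int_{\{x_1>0,\ D(\bar x)<a\le D(x)\}}x_1f(x)\,dx .$$

*Proof.* Let $x_1>0$, and let $H=\{y:\langle y,u\rangle\ge t\}$ contain $x$. If $u_1\le0$, then $\bar x\in H$. If $u_1>0$, then $\bar x\in\bar H$ and
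$$P(H)-P(\bar H)=\int_{\{y_1>0\}}\big(f(y)-f(\bar y)\big)\big(\mathbf 1_H(y)-\mathbf 1_H(\bar y)\big)\,dy\ge0 .$$
In both cases $D(\bar x)\le P(H)$. Hence $D(\bar x)\le D(x)$, and the integrand in
$$\langle\Pi_a(P),e\rangle=\int_{\{x_1>0\}}x_1\big(f(x)\mathbf 1_{\{D(x)\ge a\}}-f(\bar x)\mathbf 1_{\{D(\bar x)\ge a\}}\big)\,dx$$
is nonnegative. Restricting the domain gives the result. ∎

**Proposition 11.** *Let $0<a_1\le a_2<1/2$. There are $L_0$, depending only on $d,\beta,a_2$, and $\theta_0,\rho_0,c>0$, depending also on $a_1$, with the following property. For $0<\theta\le\theta_0$ and $0<\rho\le\rho_0$ there are laws $Q_a$, $a\in[a_1,a_2]$, with densities $f_a\in\mathcal F(\beta,L_0,\rho)$ that are $C^\infty$ on $B$, such that:*

*(i) $\langle\Pi_a(Q_a),e\rangle\ge c\,\omega_\rho(\theta)$;*

*(ii) $\int_B(f_a(\bar x)-f_a(x))^2/f_a(x)\,dx\le32\theta^2/a_1$;*

*(iii) $\|f_a-f_{a'}\|_1\le4|a-a'|$.*

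*Proof.* **The densities.** Fix a radial $C^\infty$ density $g$ that is positive exactly on $B$. Put
$$g_s(x)=s^{-d}g(x/s),\qquad g^\pm(x)=g_{1/40}(x\mp e/2),\qquad b=\int_{\{x_1\ge1/2\}}g,\qquad\lambda_0=\tfrac12-a_2 .$$
Let $C_1$ be such that $g^++g^-$ gives mass at most $C_1s$ to every slab of width $s$. Fix $0<\sigma\le1/100$ with $C_1\sigma\le b\lambda_0/2$. Fix also a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

Set $r=\max\{\theta^{2/(2\beta+d+1)},\rho^{2/(2\beta+d-1)}\}$, so that
$$\rho\le r^{\beta+m/2},\qquad\theta\le r^{\beta+1+m/2},\qquad\theta r^{-m/2}=\omega_\rho(\theta).\tag{7}$$
Define
$$\varphi(x)=\rho\mathbf 1_B(x)+r^\beta\chi\Big(\frac{\|x\|-2\sigma}{r}\Big),\qquad T(t)=\int_{\{x_1\ge t\}}\varphi ,$$
and
$$f_a=\varphi+\lambda g_\sigma+(p+\theta)g^++(p-\theta)g^-,\qquad p=a-T(2\sigma),\qquad\lambda=1-2p-\int\varphi .$$
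Take $\theta_0$ and $\rho_0$ so small that
$$r\le\sigma,\qquad\int\varphi\le\min\{a_1/2,\lambda_0\},\qquad\theta\le\min\{a_1/4,b\lambda_0/2\}.$$
Then $p\pm\theta\in[a_1/4,1]$ and $\lambda\in[\lambda_0,1]$. So $f_a$ is a density, and $f_a\ge\rho$ on $B$.

For $j\le k+1$, the derivatives of order $j$ of the second term of $\varphi$ are $O(r^{\beta-j})$. When $\beta>0$, the increments of those of order $k$ are thus at most
$$C\min\{r^{\beta-k},\,r^{\beta-k-1}\|x-y\|\}\le C\|x-y\|^{\beta-k}.$$
Hence $f_a\in\mathcal F(\beta,L_0,\rho)$, with $L_0$ depending only on $d,\beta,\sigma$. Properties (ii) and (iii) follow directly from the formula for $f_a$, since $g^+$ and $g^-$ have disjoint supports and are exchanged by the reflection.

**The part of the layer that crosses the contour.** If $|t-2\sigma|\le r$, the hyperplane $\{x_1=t\}$ meets the ball of radius $2\sigma+r$ in a disc of radius at most $\sqrt{8\sigma r}\le\sqrt r$. By (7), for such $t$ we have $|T'(t)|\le C_2r^{\beta+m/2}$, with $C_2=C_2(d)\ge1$. Put
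$$\delta=\frac{\theta}{2C_2r^{\beta+m/2}}\le\frac r2,\qquad W=\Big\{x:\ x_1>0,\ \|x-x_1e\|\le\frac\sigma4,\ \big|\|x\|-2\sigma\big|\le\delta\Big\}.$$
Then $\mathrm{vol}(W)\ge c\delta$. Every $x\in W$ satisfies
$$\sigma<x_1\le\|x\|\le\frac{5\sigma}2\le\frac1{40},\qquad f_a(x)\ge r^\beta,\qquad|p+T(\|x\|)-a|\le\frac\theta2 .$$

We claim that $D(\bar x,Q_a)<a\le D(x,Q_a)$ for $x\in W$. Let $H=\{y:\langle y,u\rangle\ge\langle x,u\rangle\}$, with $\|u\|=1$.

- If $u_1\ge1/10$, then $\langle y,u\rangle\ge1/20-1/40\ge\|x\|$ on the support of $g^+$. So $H$ contains this support, and $Q_a(H)\ge p+\theta+T(\|x\|)>a$.
- If $u_1<1/10$, then $\langle x,u\rangle\le x_1/10+\sigma/4\le\sigma/2$. The even function $g^++g^-$ therefore gives $H$ a mass of at least $1-C_1\sigma$. Hence
$$Q_a(H)\ge T(2\sigma)+\lambda b+(p-\theta)(1-C_1\sigma)\ge a+\lambda_0b-\theta-C_1\sigma\ge a .$$

Thus $D(x,Q_a)\ge a$. Next take $u=\bar x/\|x\|$, so that $u_1\le-2/5$. The halfspace $\{y:\langle y,u\rangle\ge\|x\|\}$ contains $\bar x$ and misses the supports of $g^+$ and $g_\sigma$. So $D(\bar x,Q_a)\le p-\theta+T(\|x\|)<a$, which proves the claim.

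For $x_1>0$ we have $f_a(x)-f_a(\bar x)=2\theta g^+(x)\ge0$. Lemma 10 and (7) now give
$$\langle\Pi_a(Q_a),e\rangle\ge\sigma r^\beta\,\mathrm{vol}(W)\ge c\,\theta r^{-m/2}=c\,\omega_\rho(\theta).\qquad∎$$

*Proof of Theorem 9.* Assume first that $\rho>0$. If $\Theta=\Pi_a$, apply Proposition 11 with $a_1=a_2=a$.

If $\Theta=M_\alpha$, take $a_2=\alpha/2$, which determines $L_0$. By Corollary 4(a), there is $a_1\in(0,a_2]$ such that $Q(K_{a_1}(Q))\ge1-\alpha$ for every $Q$ whose density satisfies (A1) with constant $L_0$. Also $Q(K_{a_2}(Q))\le1-\alpha$, because $K_{a_2}(Q)$ misses two disjoint open halfspaces of probability $a_2$.

By (iii), the depths of $Q_a$ and $Q_{a'}$ differ by at most $2|a-a'|$. Together with Corollary 4(a), this shows that $a\mapsto Q_a(K_a(Q_a))$ is continuous. Choose $a\in[a_1,a_2]$ at which it equals $1-\alpha$. Then $M_\alpha(Q_a)=\Pi_a(Q_a)/(1-\alpha)$.

In both cases, reflection changes the sign of the first coordinate of $\Theta$. By (i),
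$$\|\Theta(Q_a)-\Theta(\bar Q_a)\|\ge2c\,\omega_\rho(\theta).$$

We conclude by Le Cam's two-point method, see Tsybakov (2009, Chapter 2). Take $\theta=c_0n^{-1/2}$ with $c_0=\min\{\theta_0,\sqrt{a_1}/8\}$. By (ii), the Kullback divergence between the two laws of the sample is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Integrating the triangle inequality against the minimum of the two sample densities gives, for every estimator,
$$\mathbb E_{Q_a}\|\hat\Theta_n-\Theta(Q_a)\|+\mathbb E_{\bar Q_a}\|\hat\Theta_n-\Theta(\bar Q_a)\|\ge\tfrac12\|\Theta(Q_a)-\Theta(\bar Q_a)\|\ge c\,c_0\,\omega_\rho(n^{-1/2}).$$

If $\rho=0$, use the construction with $\rho'=\min\{\rho_0,1/n\}$. Since $\kappa\ge1-\gamma$, we have $\omega_{\rho'}(n^{-1/2})=\omega_0(n^{-1/2})$. ∎

**Remark 12.** The construction also shows that Corollary 4(b) is sharp for large $L$ and small $\rho$. The depth of the symmetric law $(Q_a+\bar Q_a)/2$ is within $\theta$ of that of $Q_a$. It therefore lies in $[a-\theta,a+\theta)$ on $W$, and $W$ has probability at least $c\,\omega_\rho(\theta)$.

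**Remark 13.** The least favourable densities have no gaps, and their depth has no flat part at level $a$. Indeed, $D(0,Q_a)\ge1/2-\theta>a$. If $0<D(x,Q_a)<D(0,Q_a)$, a minimizing halfspace at $x$ excludes the origin, and it loses positive mass when moved outwards along the ray through $x$. So the depth, which is continuous, decreases strictly across the level $a$ on every ray. Thus the conditions (H1), (H2) and (H4) of Cholaquidis et al. (2025), which ask for continuity and strict decrease, do not improve the minimax rate. We do not claim that these densities satisfy their hypothesis (H3).

## 6 Asymptotic distribution at a fixed density

The densities in Theorem 9 change with $n$. We now give one that does not.

Let $0<a<1/(d+1)$ and, in this section, $\sigma=1/(8d)$. Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex centred at the origin. For $s>0$, put $\phi_\beta(s)=s^\beta$ if $0\le\beta<\infty$, and $\phi_\infty(s)=e^{-1/s}$. Put $\phi_\beta(s)=0$ for $s\le0$. With $g_\sigma$ defined as in Section 5, let
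$$f(x)=a\sum_{j=0}^dg_\sigma(x-v_j/2)+c_\beta\,\phi_\beta(\sigma^2-\|x\|^2),\tag{8}$$
where $c_\beta>0$ makes the integral equal to one. For finite $\beta$, this density belongs to $\mathcal F(\beta,L,0)$ for some $L$. For $\beta=\infty$, it is $C^\infty$ on $\mathbb R^d$.

**Theorem 14.** *Let $0<a<1/(d+1)$, and let $P$ have density (8). If $\beta<\infty$, put $b_n=n^{(\beta+1)/(2\beta+d+1)}$. If $\beta=\infty$, put $b_n=\sqrt n/(\log n)^{d-1}$ and $\gamma=1$. Then there is $c^*>0$ such that*
$$b_n\big(\Pi_a(P_n)-\Pi_a(P)\big)\ \xrightarrow{\ \mathcal L\ }\ -c^*\sum_{j=0}^d(Z_j)_+^{\gamma}\,v_j ,$$
*where $(Z_0,\dots,Z_d)$ is centred Gaussian with covariances $a\mathbf 1_{\{i=j\}}-a^2$.*

**Remark 15.** The covariance matrix is nonsingular, so the limit has an atom at the origin with mass strictly between $0$ and $1$. In particular, it is not Gaussian. Positive parts of normal variables also appear in the limit of Stigler (1973), where gaps in the support are again the cause. The new features for $d\ge2$ are the exponent $\gamma$ and the loss of the rate $\sqrt n$.

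*Proof.* Let $B_*$ and $B_j$ be the closed balls of radius $\sigma$ centred at $0$ and at $v_j/2$. Note that $b_n=o(\sqrt n)$.

**Step 1: the mass near the boundary of $B_*$.** Put
$$T(t)=P(B_*\cap\{x_1\ge t\}),\qquad G(\varepsilon)=P\{x\in B_*:T(\|x\|)<\varepsilon\}.$$
As $t\uparrow\sigma$, with $s=\sigma^2-t^2$, polar coordinates give
$$P(B_*\cap\{\|x\|>t\})\sim c\int_0^s\phi_\beta(y)\,dy,\qquad T(t)\sim c'\int_0^s\phi_\beta(y)(s-y)^{m/2}\,dy .$$
For finite $\beta$, the two integrals are multiples of $s^{\beta+1}$ and $s^{\beta+1+m/2}$. So $G(\varepsilon)\sim c\,\varepsilon^\gamma$ as $\varepsilon\downarrow0$.

For $\beta=\infty$, the substitution $1/y=1/s+v$ shows that they are asymptotic to multiples of $s^2e^{-1/s}$ and $s^{2+m}e^{-1/s}$. So $G(\varepsilon)\sim c\,\varepsilon(\log(1/\varepsilon))^m$.

In both cases there is $c_1>0$ such that
$$b_nG(yn^{-1/2})\to c_1y_+^\gamma\qquad(y\in\mathbb R).\tag{9}$$
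By monotonicity, the convergence is uniform on bounded sets.

**Step 2: reduction to $B_*$.** For every unit vector $u$ we have $\max_j\langle v_j,u\rangle\ge1/d$. Hence every closed halfspace that meets $B_*$ contains some $B_j$, and $D\ge a$ on $B_*$.

For $x$ in the interior of $B_j$, the halfspace $\{y:\langle y,v_j\rangle\ge\langle x,v_j\rangle\}$ misses the other balls and has probability less than $a$. Therefore $\Pi_a(P)=\int_{B_*}x\,dP=0$.

Put $\xi_j=a-P_n(B_j)$, so that $(\sqrt n\,\xi_j)_j$ converges in law to $(Z_j)_j$. The same halfspaces show that, almost surely, at most $n|\xi_j|+1$ observations in $B_j$ have sample depth at least $a$. Also $\int_{B_*}x\,dP_n=O_P(n^{-1/2})$. Thus
$$\Pi_a(P_n)=-\int_{\mathcal R_n}x\,dP_n+O_P(n^{-1/2}),\qquad\mathcal R_n=\{x\in B_*:D(x,P_n)<a\}.\tag{10}$$

**Step 3: the shape of $\mathcal R_n$.** For real $\eta$ and $t$, define
$$U_j(\eta)=\{u\in S^{d-1}:\langle v_i,u\rangle\le\eta\text{ for all }i\ne j\},$$
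$$A_j(\eta,t)=\{x\in B_*\setminus\{0\}:x/\|x\|\in U_j(\eta),\ T(\|x\|)<t\}.$$
Let $\zeta_n$ be the supremum of $|P_n(H\cap B_*)-P(H\cap B_*)|$ over closed halfspaces $H$ with $P(H\cap B_*)\le n^{-1/4}$. The sets $H\cap B_*$ form a VC class, so the empirical process indexed by them is asymptotically equicontinuous, see van der Vaart and Wellner (1996, Sections 2.5 and 2.6). Hence $\zeta_n=o_P(n^{-1/2})$.

Fix $\eta>0$. We claim that, with probability tending to one,
$$\bigcup_jA_j(-\eta,\xi_j-\zeta_n)\ \subset\ \mathcal R_n\ \subset\ \bigcup_jA_j(\eta,\xi_j+\zeta_n).\tag{11}$$
We work on the event where $\sup_H|P_n(H)-P(H)|$ and all the $|\xi_j|$ are at most $n^{-1/4}$, and we take $n$ large.

Let $x\in A_j(-\eta,\xi_j-\zeta_n)$. Then $T(\|x\|)<n^{-1/4}$, so $\|x\|>\sigma-\eta/2$. The halfspace $H=\{y:\langle y,x\rangle\ge\|x\|^2\}$ therefore misses $B_i$ for every $i\ne j$. It follows that
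$$P_n(H)\le P_n(B_j)+T(\|x\|)+\zeta_n<a ,$$
so $x\in\mathcal R_n$.

Conversely, let $x\in\mathcal R_n$. Choose $H=\{y:\langle y,u\rangle\ge\langle x,u\rangle\}$ with $\|u\|=1$ and $P_n(H)<a$. This halfspace contains some $B_j$, and then $P(H\setminus B_j)<n^{-1/4}$. Since $f$ is positive in the interior of each ball, the caps that $H$ cuts from the other balls have height $o(1)$, with a deterministic bound. That is,
$$\langle x,u\rangle\ge\sigma-o(1),\qquad\tfrac12\langle v_i,u\rangle+\sigma\le\langle x,u\rangle+o(1)\quad(i\ne j).$$
As $\|x\|\le\sigma$, we get $\|u-x/\|x\|\|=o(1)$ and $x/\|x\|\in U_j(\eta)$. Moreover,
$$T(\|x\|)\le P(H\cap B_*)\le P_n(H)-P_n(B_j)+\zeta_n<\xi_j+\zeta_n .$$
This proves (11).

**Step 4: the limit.** Let $\nu$ be the uniform probability on $S^{d-1}$. By rotational symmetry on $B_*$, we have $P(A_j(\eta,t))=\nu(U_j(\eta))G(t)$. For fixed $j$ and $\eta$ these sets are nested in $t$. So the integrals of $1$ and of $x$ over them, with respect to $P_n-P$, are $O_P(n^{-1/2})$ uniformly in $t$.

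The set $\mathcal A_n=\bigcup_jA_j(0,\xi_j)$ also lies between the two unions in (11). By (9),
$$b_nP_n(\mathcal R_n\triangle\mathcal A_n)\le c_1\sum_j\nu\big(U_j(\eta)\setminus U_j(-\eta)\big)(\sqrt n\,\xi_j)_+^\gamma+o_P(1).$$
Letting $\eta\downarrow0$ shows that the left side tends to zero in probability. In (10) we may therefore replace $\mathcal R_n$ by $\mathcal A_n$, with an error $o_P(1/b_n)$.

The sets $U_j(0)$ are disjoint. Each is a neighbourhood of $v_j$ on which $\langle v_j,u\rangle\ge1/d$. By the symmetries of the simplex, $\int_{U_j(0)}u\,d\nu=c_2v_j$, with the same $c_2>0$ for all $j$. Hence
$$\int_{A_j(0,t)}x\,dP=(\sigma+o(1))\,c_2\,G(t)\,v_j\qquad\text{as }t\to0 .$$
Combining this with (9) and (10) gives
$$b_n\Pi_a(P_n)=-\sigma c_1c_2\sum_{j=0}^d(\sqrt n\,\xi_j)_+^\gamma\,v_j+o_P(1).$$
The continuous mapping theorem completes the proof, with $c^*=\sigma c_1c_2$. ∎

## References

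Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.

Bárány, I., Fradelizi, M., Goaoc, X., Hubard, A. and Rote, G. (2020). Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue* 3. arXiv:1902.06519.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 393–398.

Brunel, V.-E. (2017). Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620.

Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. *Probab. Theory Related Fields* 173. arXiv:1605.09456.

Cholaquidis, A., Fraiman, R., Moreno, L. and Perera, G. (2025). Depth based trimmed means. arXiv:2505.03523.

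Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20, 1803–1827.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185, 705–746.

Kim, J. (2000). Rate of convergence of depth contours: with application to a multivariate metrically trimmed mean. *Statist. Probab. Lett.* 49, 393–400.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27, 1808–1829.

Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli* 10, 397–419.

Massé, J.-C. (2009). Multivariate trimmed means based on the Tukey depth. *J. Statist. Plann. Inference* 139, 366–384.

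Nolan, D. (1992). Asymptotics for multivariate trimming. *Stochastic Process. Appl.* 42, 157–169.

Pafis, M. (2026). Random polytopes under wet-part doubling. arXiv:2612.01179.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.* 1, 472–477.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians*, vol. 2, 523–531.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Zuo, Y. (2006). Multidimensional trimming based on projection depth. *Ann. Statist.* 34, 2211–2251.
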